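# Weak limits of the kernel density estimator in the uniform topology: arbitrary normalizations and data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_{n,h}$ be the estimator of an arbitrary density $f$ on $\mathbb R^d$ built from a bounded kernel $K$ and a bandwidth $h$, and let $f_h$ be its mean. Stupfler (2016) proved that, for nonrandom $h_n\to0$ and $r_n=o(\sqrt n)$, every tight weak limit of $r_n(\hat f_{n,h_n}-f_{h_n})$ in $\ell^\infty(S)$ vanishes almost everywhere. We show that, if the Borel set $S$ has positive probability under $f$, this holds for every random normalization, every data-driven scalar bandwidth tending to zero in probability, and every Borel limit. The same is true in weighted $L^p$ spaces. For nonrandom bandwidths and normalizations we then allow arbitrary nonrandom centerings and arbitrary sets $S$. If $|u|^dK(u)\to0$ at infinity and the closure of $S$ has positive probability, a tight limit is a fixed function plus independent infinitely divisible values at the isolated points of $S$. Every tight process of this form is a limit for some density and some compactly supported kernel. If the closure of $S$ has probability zero, a suitable kernel and centering always give a nondegenerate Gaussian limit.

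**AMS Subject Classifications:** 60F17, 62G07, 62G20.

**Keywords:** Kernel density estimator, weak convergence, data-driven bandwidth, uniform topology, infinite divisibility.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common law $P$ and density $f$. Throughout, a *kernel* is a bounded, integrable Borel function $K$ with $\int K=1$, and $K_h(u)=h^{-d}K(u/h)$. The estimator of Rosenblatt (1956) and Parzen (1962), its mean and its stochastic error are

$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=K_h*f,\qquad D_{n,h}=\hat f_{n,h}-f_h .$$

Under standard assumptions, $D_{n,h}(x)$ is asymptotically normal at a fixed point $x$. We ask whether some rescaling of the whole function $D_{n,h}$ has a nonzero weak limit in $\ell^\infty(S)$, the space of bounded functions on a set $S\subset\mathbb R^d$ with the supremum norm.

The known answers are negative. Extending work of Ruymgaart (1998), Nishiyama (2011) showed that $0$ is the only possible limit of $r_nD_{n,h_n}$ in $L^2(\mathbb R^d)$ when $h_n\to0$ and $r_n=o(\sqrt n)$ are nonrandom. Stupfler (2014) treated weighted $L^p$ spaces with $p<\infty$. Under the same restrictions on $h_n$ and $r_n$, Stupfler (2016, Theorem 1) proved that tight limits in $\ell^\infty(S)$ vanish almost everywhere. His Theorem 2 removes tightness and gives vanishing everywhere when $K$ is continuous and $S$ is $\sigma$-compact with locally positive measure. His Theorem 3 goes beyond $r_n=o(\sqrt n)$, but relies on the exact rates of Giné and Guillou (2002) and needs their regularity conditions on $f$, $K$ and $h_n$. We know of no stronger result on this question. Nondegenerate limits do exist once the estimator is integrated against test functions; see van der Vaart (1994), Giné and Nickl (2008) and Zinde-Walsh (2013).

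These impossibility theorems do not cover a bandwidth computed from the sample, which is the usual situation in practice. Consistency and upper bounds for such bandwidths are available (Devroye and Penrod, 1984; Einmahl and Mason, 2005). However, $D_{n,H_n}$ is not a sum of independent terms when $H_n$ depends on the data, so the variance calculation behind the theorems above no longer applies. One could also imagine choosing $H_n$ on purpose to make the error resemble a fixed function.

Our main result, Theorem 1, excludes this. If $P(S)>0$, every Borel weak limit of $R_nD_{n,H_n}$ vanishes almost everywhere, for all positive random variables $R_n$ and $H_n$ with $H_n\to0$ in probability. Nothing is assumed about the size of $R_n$, the speed of $H_n$, their dependence on the data, the regularity of $f$ or $K$, or the tightness of the limit. For nonrandom bandwidths, the assumption $P(S)>0$ may be replaced by $R_n=O_{\mathbb P}(\sqrt n)$, so that Theorems 1 and 2 of Stupfler (2016) are special cases. We keep the idea, used by Nishiyama and Stupfler, of identifying the limit through its integrals. The new step is to prove that these integrals are negligible *relative to the norm of the process itself*, simultaneously for all small bandwidths.

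We then turn to questions that statements valid almost everywhere cannot address: what happens at individual points, and on null sets such as curves? For nonrandom bandwidths, normalizations and centerings, and under Parzen's tail condition on $K$, Theorem 2 describes the possible limits on any set whose closure has positive probability, and provides a converse. Theorem 3 shows that this positivity condition is necessary, and that the order $\sqrt n$ is the exact threshold in its absence.

Section 2 contains the results and their proofs. Section 3 discusses their scope.

## 2 Main results

Weak convergence is understood with outer expectations, and limits are Borel measurable, as in van der Vaart and Wellner (1996, Section 1.3). We use the portmanteau and continuous mapping theorems of that section. We write $\lambda$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\lambda)$, $P_n$ for the empirical measure, and

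$$\nu_n=\sqrt n(P_n-P),\qquad Y_{n,h}=\sqrt n\,D_{n,h},\qquad m_n(h)=\min(h^{-d/2},\sqrt n).$$

The map $h\mapsto K_h$ is continuous in $L^1(\lambda)$. All suprema over $h$ below can therefore be taken over countable sets, and are measurable.

We begin with three elementary facts. For a bounded Borel function $\varphi$, Fubini's theorem gives

$$\int\varphi\,Y_{n,h}\,d\lambda=\int K_h(u)\,\nu_n\big(\varphi(\cdot+u)\big)\,du. \tag{1}$$

Next, put $\varphi^*_\delta(t)=\sup_{0<h\le\delta}\int|K_h(u)|\,|\varphi(t+u)-\varphi(t)|\,du$. Then

$$\varphi^*_\delta\le2\|K\|_1\sup|\varphi|\qquad\text{and}\qquad P\varphi^*_\delta\to0\quad\text{as }\delta\to0. \tag{2}$$

Indeed, for every $L>0$ the integral defining $\varphi^*_\delta(t)$ is at most

$$\|K\|_\infty h^{-d}\int_{|u|\le Lh}|\varphi(t+u)-\varphi(t)|\,du+2\sup|\varphi|\int_{|v|>L}|K(v)|\,dv .$$

Thus $\varphi^*_\delta\to0$ at each Lebesgue point of $\varphi$, and dominated convergence applies. Finally, for fixed $n$ and $h$,

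$$\mathbb E\,|\hat f_{n,h}(y)-\hat f_{n,h}(x)|\to0\quad\text{as }y\to x, \tag{3}$$

because this expectation is at most $L\|K_h(\cdot+y-x)-K_h\|_1+2\|K_h\|_\infty P(f>L)$ for every $L>0$.

We also need a standard consequence of the martingale method of Yurinskii (1974). Dimension-free bounds of this kind were applied to density estimation by Devroye (1987). We write $|\cdot|_1$ for the $\ell^1$ norm on $\mathbb R^N$.

**Lemma 1.** *There is an absolute constant $C$ such that, for every bounded Borel map $\psi:\mathbb R^d\to\mathbb R^N$,*

$$\mathbb E\big(|\nu_n(\psi)|_1-\mathbb E|\nu_n(\psi)|_1\big)^4\le C\,P|\psi|_1^4 .$$

*If $N=1$, then also $\mathbb E\,\nu_n(\psi)^4\le C\,P\psi^4$.*

**Proof of Lemma 1.** Let $d_1,\dots,d_n$ be the martingale differences of $|\nu_n(\psi)|_1$ for the filtration generated by the sample. Replacing $X_i$ by an independent copy shows that $|d_i|\le n^{-1/2}(|\psi(X_i)|_1+P|\psi|_1)$. By Burkholder's inequality,

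$$\mathbb E\Big(\sum d_i\Big)^4\le C_0\,\mathbb E\Big(\sum d_i^2\Big)^2\le C_0\,n\sum\mathbb E d_i^4\le16C_0\,P|\psi|_1^4 .$$

For $N=1$, combine this with $\mathbb E|\nu_n(\psi)|\le(P\psi^4)^{1/4}$. ∎

The next proposition is the main tool. It places no lower restriction on $h$ and no entropy condition on $K$. Its proof compares the estimator with a histogram, a familiar device in the $L^1$ theory (Devroye, 1983). Uniformity in $h$ comes from applying Hölder's inequality in (1), which separates the bandwidth from the sample.

**Proposition 1.** *Let $(\delta_n)$ be a nonrandom positive sequence tending to $0$.*

*(i) For every bounded integrable Borel function $\varphi$,*

$$\sup_{0<h\le\delta_n}\frac1{m_n(h)}\Big|\int\varphi\,Y_{n,h}\,d\lambda\Big|\to0\quad\text{in probability.}$$

*(ii) For every Borel set $T$ with $P(T)>0$, there is $c>0$ such that*

$$\mathbb P\Big(\int_T|Y_{n,h}|\,d\lambda\ge c\,m_n(h)\ \text{ for all }h\in(0,\delta_n]\Big)\to1 .$$

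**Proof of Proposition 1.** (i) Let $V_n=\big(\int\nu_n(\varphi(\cdot+u))^4du\big)^{1/4}$. Lemma 1 and Fubini's theorem give $\mathbb EV_n^4\le C\|\varphi\|_4^4$. By (1) and Hölder's inequality,

$$\Big|\int\varphi\,Y_{n,h}\,d\lambda\Big|\le\|K_h\|_{4/3}V_n=h^{-d/4}\|K\|_{4/3}V_n .$$

If $n^{-1/d}\le h\le\delta_n$, then $m_n(h)=h^{-d/2}$ and the ratio in (i) is at most $\delta_n^{d/4}\|K\|_{4/3}V_n$. If $h<n^{-1/d}$, then $m_n(h)=\sqrt n$ and, by (1), the ratio is at most

$$|(P_n-P)\varphi|+(P_n+P)\varphi^*_{n^{-1/d}} .$$

Neither bound depends on $h$. Both tend to $0$ in probability, the second by (2).

(ii) *Step 1: reduction to a histogram.* Choose a Borel set $A\subset T$, contained in a dyadic cube of side $1$, such that $0<P(A)\le1/2$ and $f\le L$ on $A$ for some finite $L$. Dyadic cubes are taken half-open. For $k\ge0$, let $Q$ range over the $2^{kd}$ dyadic subcubes of side $2^{-k}$, and define the vector-valued functions

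$$\Psi_k(t)=\big(\mathbf 1_{A\cap Q}(t)\big)_Q,\qquad \Delta_{k,u}(t)=\Psi_k(t+u)-\mathbf 1_{\{|u|\le1\}}\Psi_k(t).$$

Put $N_{n,k}=|\nu_n(\Psi_k)|_1$ and $M_{n,k}(u)=|\nu_n(\Delta_{k,u})|_1$. For large $n$, we have $\int_{|u|\le1}K_h(u)\,du\ge1/2$ for all $h\le\delta_n$. Applying (1) to each coordinate of $\Psi_k$ then gives, for all such $h$ and all $k$,

$$\int_T|Y_{n,h}|\,d\lambda\ \ge\ \Big|\int\Psi_kY_{n,h}\,d\lambda\Big|_1\ \ge\ \frac12N_{n,k}-\int|K_h(u)|\,M_{n,k}(u)\,du. \tag{4}$$

*Step 2: the mean of the main term.* Suppose that $2^{kd}\le n$. Let $W=\nu_n(A\cap Q)$ and $p=P(A\cap Q)$, so that $p\le\min(1/2,L2^{-kd})$. Then

$$\mathbb EW^2\ge p/2,\qquad \mathbb EW^4\le3p^2+p/n\le(3L+1)2^{-kd}p.$$

When $p>0$, Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$. Summing over $Q$, we obtain

$$\mathbb EN_{n,k}\ge a\,2^{kd/2},\qquad\text{where } a=\frac{P(A)}{\sqrt{8(3L+1)}}. \tag{5}$$

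*Step 3: the effect of translations.* For $0<\eta<1$, let

$$q_{k,\eta}(t)=\sup_{0<h\le\eta2^{-k}}\int|K_h(u)|\,|\Delta_{k,u}(t)|_1\,du,\qquad\varepsilon(\eta)=\sup_{k\ge0}Pq_{k,\eta}.$$

Note that $q_{k,\eta}\le2\|K\|_1$. We claim that $\varepsilon(\eta)\to0$ as $\eta\to0$.

Let $E_{k,\eta}$ be the set of points within distance $\sqrt\eta\,2^{-k}$ of the boundary of some dyadic cube of side $2^{-k}$. It meets each dyadic unit cube in a set of measure at most $2d\sqrt\eta$. Since $P$ is tight and absolutely continuous, $\sup_kP(E_{k,\eta})\to0$ as $\eta\to0$. If $t\notin E_{k,\eta}$ and $|u|\le\sqrt\eta\,2^{-k}$, then $t$ and $t+u$ lie in the same cube, and so $|\Delta_{k,u}(t)|_1=|\mathbf 1_A(t+u)-\mathbf 1_A(t)|$. Hence

$$Pq_{k,\eta}\le2\|K\|_1P(E_{k,\eta})+P(\mathbf 1_A)^*_\eta+2\int_{|v|>\eta^{-1/2}}|K(v)|\,dv,$$

and the claim follows from (2). From now on, fix $\eta$ so small that

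$$\big(\|K\|_1\varepsilon(\eta)\big)^{1/2}\le a/8\qquad\text{and}\qquad2^{1+d/2}\varepsilon(\eta)\le a/8 .$$

The coordinates of $\Delta_{k,u}$ take values in $\{-1,0,1\}$. The Cauchy–Schwarz inequality therefore gives $\mathbb EM_{n,k}(u)\le2^{kd/2}(P|\Delta_{k,u}|_1)^{1/2}$. A second application, to the measure $|K_h(u)|\,du$, yields

$$\int|K_h(u)|\,\mathbb EM_{n,k}(u)\,du\le\frac a8\,2^{kd/2}\qquad\text{for }h\le\eta2^{-k}. \tag{6}$$

*Step 4: fluctuations at all scales.* Let $k_n$ be the largest integer with $2^{k_nd}\le n$. Let $k(h)$ be the largest integer $k\le k_n$ with $h\le\eta2^{-k}$. For $h\le\delta_n$ we have $k(h)\ge j_n:=k(\delta_n)$, and $j_n\to\infty$. Put

$$F_{n,k}=|N_{n,k}-\mathbb EN_{n,k}|+\|M_{n,k}-\mathbb EM_{n,k}\|_4,\qquad\zeta_n=\sup_{k\ge j_n}2^{-kd/4}F_{n,k}.$$

We have $|\Psi_k|_1\le1$ and $|\Delta_{k,u}(t)|_1\le\mathbf 1_A(t+u)+\mathbf 1_{\{|u|\le1\}}$. Thus $\int P|\Delta_{k,u}|_1^4\,du$ is bounded in $k$, and Lemma 1 gives $\sup_{n,k}\mathbb EF_{n,k}^4<\infty$. Consequently

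$$\mathbb E\zeta_n^4\le\sum_{k\ge j_n}2^{-kd}\,\mathbb EF_{n,k}^4\to0 .$$

*Step 5: conclusion.* Let $n$ be large, $h\le\delta_n$ and $k=k(h)$. By (5), $N_{n,k}\ge(a-\zeta_n)2^{kd/2}$.

If $k<k_n$, then $h>\eta2^{-k-1}$. By (6) and Hölder's inequality,

$$\int|K_h|M_{n,k}\,d\lambda\le\frac a8\,2^{kd/2}+h^{-d/4}\|K\|_{4/3}F_{n,k}\le2^{kd/2}\Big(\frac a8+(2/\eta)^{d/4}\|K\|_{4/3}\,\zeta_n\Big).$$

If $k=k_n$, then $\sqrt n\le2^{d/2}2^{kd/2}$, and

$$\int|K_h|M_{n,k}\,d\lambda\le\sqrt n\,(P_n+P)q_{k_n,\eta}\le2^{kd/2}\Big(\frac a8+2^{d/2}|(P_n-P)q_{k_n,\eta}|\Big).$$

Here $(P_n-P)q_{k_n,\eta}\to0$ in probability by Chebyshev's inequality. The random terms in the two parentheses do not depend on $h$. So, by (4), with probability tending to $1$,

$$\int_T|Y_{n,h}|\,d\lambda\ge\frac a4\,2^{k(h)d/2}\qquad\text{for all }h\le\delta_n .$$

In both cases $2^{k(h)d/2}\ge(\eta/2)^{d/2}m_n(h)$, which proves (ii). ∎

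For a Borel set $S$, let $S^*$ be the set of $x\in S$ such that every ball centered at $x$ meets $S$ in positive Lebesgue measure. The set $S\setminus S^*$ is Lebesgue null. It is empty when $S$ is open or is the closure of an open set. For a random bandwidth $H_n$, the notation $D_{n,H_n}$ means $D_{n,h}$ evaluated at $h=H_n$; the centering is thus $K_{H_n}*f$.

**Theorem 1.** *Let $S$ be a Borel set with $\lambda(S)>0$. Let $H_n$ and $R_n$ be positive random variables, defined on the same space as the sample, with $H_n\to0$ in probability. Assume one of the following:*

*(a) $P(S)>0$;*

*(b) $H_n$ is nonrandom and $R_n=O_{\mathbb P}(\sqrt n)$.*

*Suppose that $Z_n=R_nD_{n,H_n}$, or a subsequence of it, converges weakly in $\ell^\infty(S)$ to a Borel measurable $G$. Then:*

*(i) Almost surely, $G=0$ almost everywhere on $S$.*

*(ii) If $K$ is continuous, then almost surely $G=0$ everywhere on $S^*$.*

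*(iii) If $H_n$ is nonrandom, then $G(x)=0$ almost surely for each $x\in S^*$. If moreover $G$ is tight, then almost surely $G=0$ everywhere on $S^*$.*

*Conclusion (i) also holds for weak convergence in $L^p(w\,d\lambda)$, where $1\le p<\infty$, $w\ge0$ is bounded and Borel, and $S=\{w>0\}$.*

**Proof of Theorem 1.** (i) The bounded Borel functions form a closed subspace $\mathcal B(S)$ of $\ell^\infty(S)$ that contains $Z_n$. By the portmanteau theorem, $G\in\mathcal B(S)$ almost surely and the convergence holds in $\mathcal B(S)$.

Let $T=S\cap\{|x|\le j\}$, or $T=\{w\ge1/j\}\cap\{|x|\le j\}$ in the weighted case. In either case restriction to $T$ is a continuous map into $L^1(T)$. Hence $Z_n\to G$ weakly in $L^1(T)$, and $\int_T|Z_n|\,d\lambda=O_{\mathbb P}(1)$. Let $\varphi$ be a bounded Borel function vanishing outside $T$.

Suppose that $P(S)>0$, and take $j$ so large that $P(T)>0$. Choose $\delta_n\to0$ with $\mathbb P(H_n>\delta_n)\to0$. Dividing the two estimates of Proposition 1, we find that

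$$\frac{\big|\int_T\varphi Z_n\,d\lambda\big|}{\int_T|Z_n|\,d\lambda}=\frac{\big|\int_T\varphi\,Y_{n,H_n}\,d\lambda\big|}{\int_T|Y_{n,H_n}|\,d\lambda}\to0\quad\text{in probability},$$

the denominators being positive with probability tending to $1$. Therefore $\int_T\varphi Z_n\,d\lambda\to0$ in probability.

If $P(S)=0$, then (b) holds and $\varphi=0$ $P$-almost everywhere. By (1) and (2),

$$\mathbb E\Big(\int\varphi\,Y_{n,H_n}\,d\lambda\Big)^2\le P(\varphi^*_{H_n})^2\to0 .$$

Since $R_n/\sqrt n=O_{\mathbb P}(1)$, we again have $\int_T\varphi Z_n\,d\lambda\to0$ in probability.

In both cases $\int_T\varphi G\,d\lambda=0$ almost surely. Apply this to the countably many functions $\mathbf 1_{T\cap Q}$, with $Q$ a dyadic cube. By Lebesgue's differentiation theorem, almost surely $G=0$ almost everywhere on $T$. Now let $j\to\infty$.

(ii) The bounded continuous functions on $S$ form a closed subspace containing $Z_n$, so $G$ is almost surely continuous. A continuous function that vanishes almost everywhere on $S$ vanishes on $S^*$.

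(iii) Fix $x\in S^*$ and $n$. By (3), the averages of $D_{n,H_n}$ over $S\cap\{y:|y-x|<\rho\}$ converge in mean to $D_{n,H_n}(x)$ as $\rho\to0$. They converge almost surely along some sequence of radii. Hence $Z_n$ lies almost surely in the closed cone

$$\{g\in\mathcal B(S):|g(x)|\le\operatorname{ess\,sup}_S|g|\}.$$

So does $G$, and (i) gives $G(x)=0$ almost surely.

If $G$ is tight, it lies almost surely in a separable set $\mathcal V\subset\ell^\infty(S)$. There is a countable $S_0\subset S^*$ such that $\sup_{S_0}|g|=\sup_{S^*}|g|$ for all $g$ in a countable dense subset of $\mathcal V$, and hence for all $g\in\mathcal V$. Since $G$ vanishes almost surely on $S_0$, the last assertion follows. ∎

**Remark 1.** Suppose that $P(S)>0$, $S=S^*$ and $K$ is continuous. Then $R_nD_{n,H_n}$ converges weakly in $\ell^\infty(S)$ if and only if its supremum norm tends to $0$ in probability. In particular, whatever the selector $H_n\to0$, the self-normalized process $D_{n,H_n}/\sup_S|D_{n,H_n}|$ has no weakly convergent subsequence.

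When the estimator is centered at $f$, a random bandwidth can produce a random limit through the bias. If the bias has a nonzero leading term, this is the only possibility, and no undersmoothing condition is needed to prove it.

**Corollary 1.** *Let $S$, $H_n$ and $R_n$ be as in Theorem 1, with $P(S)>0$ and $f$ bounded on $S$. Suppose that there are a positive Borel function $\beta$ and a function $B\in\mathcal B(S)$, not almost everywhere zero, such that $(f_h-f)/\beta(h)\to B$ in $L^1(T)$ as $h\to0$, for every bounded Borel $T\subset S$. If $Z_n=R_n(\hat f_{n,H_n}-f)$ converges weakly in $\ell^\infty(S)$ to $G$, then there is a random variable $\xi\ge0$ such that, almost surely, $G=\xi B$ almost everywhere on $S$.*

**Proof of Corollary 1.** Take $T=S\cap\{|x|\le j\}$, with $j$ so large that $P(T)>0$ and $\int_TB^2\,d\lambda>0$. As above, $Z_n\to G$ weakly in $L^1(T)$. Put $U_n=R_nm_n(H_n)/\sqrt n$ and $V_n=R_n\beta(H_n)$. Proposition 1(ii) and the triangle inequality give $U_n\le O_{\mathbb P}(1)(1+V_n)$. Proposition 1(i) then gives, for bounded Borel $\varphi$,

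$$\int_T\varphi Z_n\,d\lambda=V_n\int_T\varphi B\,d\lambda+o_{\mathbb P}(1)(1+V_n).$$

The choice $\varphi=B$ shows that $V_n=O_{\mathbb P}(1)$, and then that $V_n-\int_TBZ_n\,d\lambda\big/\int_TB^2\,d\lambda\to0$ in probability. Thus $\xi=\int_TBG\,d\lambda\big/\int_TB^2\,d\lambda$ is almost surely nonnegative, and $\int_T\varphi(G-\xi B)\,d\lambda=0$ almost surely for each $\varphi$. As before, $G=\xi B$ almost everywhere on $T$. This identity shows that $\xi$ does not depend on the large integer $j$. ∎

For instance, suppose that $K$ is symmetric with $\int|u|^2|K(u)|\,du<\infty$, and that $f$ has bounded continuous derivatives up to order two. The expansion then holds with $\beta(h)=h^2$ and $B(x)=\frac12\int u^\top\nabla^2f(x)u\,K(u)\,du$.

We now let $S$ be any nonempty subset of $\mathbb R^d$, possibly null or nonmeasurable, with closure $\bar S$. We consider

$$Z_n=r_n(\hat f_{n,h_n}-b_n), \tag{7}$$

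where $h_n\to0$, $r_n>0$ and $b_n\in\ell^\infty(S)$ are nonrandom and otherwise arbitrary. We use the tail condition of Parzen (1962):

$(T)$ $\quad|u|^dK(u)\to0$ as $|u|\to\infty$.

It is folklore that the asymptotic independence of the estimator at distinct points obstructs a functional limit theorem. The next result establishes this independence without assuming a Gaussian regime, and determines what it leaves possible. Let $x_1,x_2,\dots$ be the finite or infinite, possibly empty, list of isolated points of $S$.

**Theorem 2.** *(i) Assume $(T)$ and at least one of the following: (a) $P(\bar S)>0$; (b) $r_n=O(\sqrt n)$; (c) $K$ has compact support. Suppose that the process (7) converges weakly in $\ell^\infty(S)$ to a Borel measurable $G$. Then the variables $G(x)$, $x\in S$, are independent and infinitely divisible, and $G(x)$ is almost surely constant unless $x$ is isolated in $S$. If $G$ is tight, then almost surely*

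$$G=g+\sum_j\xi_j\mathbf 1_{\{x_j\}}, \tag{8}$$

*where $g\in\ell^\infty(S)$ is nonrandom, the $\xi_j$ are independent and infinitely divisible, and $\xi_j\to0$ almost surely if the list is infinite.*

*(ii) Conversely, for every $S$, every process of the form (8) is the weak limit of (7) for some density $f$, some compactly supported kernel $K$ and some $h_n$, $r_n$, $b_n$.*

**Proof of Theorem 2.** (i) *Step 1: (a) implies (b).* Let $S_0$ be a countable dense subset of $S$. Let $\hat f'_{n,h_n}$ be computed from an independent sample, and put $W_n=r_n(\hat f_{n,h_n}-\hat f'_{n,h_n})$. Since $\sup_{S_0}|Z_n|$ converges in law, $\sup_{S_0}|W_n|=O_{\mathbb P}(1)$. By (3), for each $x\in\bar S$ we have $|W_n(x)|\le\sup_{S_0}|W_n|$ almost surely.

Take a bounded Borel set $A\subset\bar S$ with $0<P(A)<1$. By Fubini's theorem, $\int_AW_n\,d\lambda=O_{\mathbb P}(1)$. On the other hand, (1) and (2) give

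$$\mathbb E\Big(\int_AY_{n,h_n}\,d\lambda-\nu_n(A)\Big)^2\le P\big((\mathbf 1_A)^*_{h_n}\big)^2\to0 .$$

So $(\sqrt n/r_n)\int_AW_n\,d\lambda$ converges to a normal law with variance $2P(A)(1-P(A))>0$. This forces $r_n=O(\sqrt n)$.

*Step 2: independence.* For fixed $\rho>0$,

$$\sup_{|u|>\rho}|K_{h_n}(u)|\le\rho^{-d}\sup_{|v|>\rho/h_n}|v|^d|K(v)|\to0,$$

and under (c) the left side is eventually zero. Under (b) or (c) we can therefore choose $\rho_n\to0$ so slowly that $r_nn^{-1/2}\sup_{|u|>\rho_n}|K_{h_n}(u)|\to0$. By Chebyshev's inequality, for each $x\in S$,

$$Z_n(x)=\frac{r_n}n\sum_{i=1}^nK_{h_n}(x-X_i)\mathbf 1_{\{|x-X_i|\le\rho_n\}}+c_n(x)+o_{\mathbb P}(1),$$

with $c_n(x)$ nonrandom.

Fix finitely many distinct points of $S$. The balls of radius $\rho_n$ around them are eventually disjoint, and their union $O_n$ satisfies $P(O_n)\to0$. The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall, 1984). So the sample points in $O_n$ can be coupled to agree, with probability tending to $1$, with a Poisson process of intensity $nP$ on $O_n$. For that process, the sums over the different balls are independent compound Poisson variables. Independence and infinite divisibility are preserved by translations and weak limits, so they hold for the values of $G$.

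*Step 3: points that are not isolated.* Let $x$ be such a point. By (3), there are distinct points $y_j\in S\setminus\{x\}$ with

$$\mathbb E|\hat f_{n,h_n}(y_j)-\hat f_{n,h_n}(x)|\le2^{-j}\qquad\text{for all }n\le j.$$

For each $n$, then, $\hat f_{n,h_n}(y_j)\to\hat f_{n,h_n}(x)$ almost surely. The functional $\Phi(z)=\limsup_jz(y_j)-z(x)$ is Lipschitz on $\ell^\infty(S)$, and $\Phi(Z_n)=\Phi(-r_nb_n)$ almost surely. Hence $\Phi(G)$ is a weak limit of constants, and is almost surely constant. By Step 2 and Kolmogorov's zero-one law, $\limsup_jG(y_j)$ is also almost surely constant. So is $G(x)$.

*Step 4: tight limits.* Let $g(x)$ be a median of $G(x)$. The function $g$ is bounded because $\sup_S|G|$ is finite. By Step 3 and the separability argument in the proof of Theorem 1(iii), $G-g$ almost surely vanishes at all nonisolated points simultaneously.

Put $\xi_j=G(x_j)-g(x_j)$ and let $\epsilon>0$. By tightness, $S$ has a finite partition such that, with probability at least $1-\epsilon$, the oscillation of $G-g$ on each cell is at most $\epsilon$. The $\xi_j$ are independent with median $0$. So in every cell containing infinitely many $x_j$, almost surely some $\xi_j$ is nonnegative and some $\xi_j$ is nonpositive. It follows that $\limsup_j|\xi_j|\le\epsilon$ with probability at least $1-\epsilon$. This proves (8).

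(ii) We take $b_n=-g/r_n$, so that $Z_n=g+r_n\hat f_{n,h_n}$. If there are no isolated points, $r_n=h_n^{d+1}$ suffices. Otherwise we use a lacunary construction, in the spirit of Khintchine's theorem on domains of partial attraction (Feller, 1971, Section XVII.9).

Let $J_k$ be the set of indices $j\le k$ of isolated points. Compound Poisson laws with bounded jumps are weakly dense in the infinitely divisible laws. We can therefore find numbers $L_k\ge1$ and measures $\Lambda_{k,j}$ on $[-L_k,L_k]$, of mass at most $L_k$, such that

$$G_k:=\sum_{j\in J_k}\xi_{k,j}\mathbf 1_{\{x_j\}}\to G-g\quad\text{weakly in }\ell^\infty(S),$$

where the $\xi_{k,j}$ are independent compound Poisson variables with jump measures $\Lambda_{k,j}$.

*Masses.* Set $n_0=1$. Choose successively $p_1,n_1,p_2,n_2,\dots$, with $p_k>0$ and $(n_k)$ strictly increasing integers, such that

$$kp_k\le2^{-k}/n_{k-1},\qquad n_kp_k\ge L_k,\qquad n_k\ge k^2L_k.$$

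Then increase $p_1$ so that $\sum_k\operatorname{card}(J_k)\,p_k=1$. We call $\{n:n_k\le n<n_{k+1}\}$ block $k$.

*Geometry.* Let $e_j=\min(1,\operatorname{dist}(x_j,S\setminus\{x_j\}))$. Choose $s_k>0$ with $100s_{k+1}\le s_k$, and $100s_k\le e_j$ for all $j\in J_{k+1}$. Choose pairwise disjoint open balls $O_{k,j}\subset\{1<|u|<2\}$, for $k\ge1$ and $j\in J_k$, with centers $v_{k,j}$.

For $n$ in block $k$, choose distinct $h_n\in[s_k,2s_k]$ so close to $s_k$ that $s_kv_{k,j}/h_n\in O_{k,j}$ for all $j\in J_k$. Let $C_{k,j}$ be a ball centered at $x_j-s_kv_{k,j}$. We take it so small that $s_k<|x_j-t|<2s_k$ for $t\in C_{k,j}$, and that the balls

$$O'_{n,j}=(x_j-C_{k,j})/h_n,\qquad n\text{ in block }k,$$

are disjoint subsets of $O_{k,j}$.

*Density and kernel.* An observation receives the label $(k,j)$ with probability $p_k$, and is then uniform on $C_{k,j}$. This defines $f$. For $n$ in block $k$, define $K$ on $O'_{n,j}$, with values in $[-1,1]$, so that $L_kK$ maps the uniform law on $O'_{n,j}$ to $\Lambda_{k,j}/(np_k)$ plus the remaining mass at $0$. On $\{2\le|u|\le3\}$ let $K$ be the constant that makes $\int K=1$, and let $K=0$ elsewhere. With $r_n=L_knh_n^d$, we have

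$$Z_n(x)-g(x)=L_k\sum_{i=1}^nK\big((x-X_i)/h_n\big).$$

*Convergence.* Let $n$ be in block $k$. The probability that one of the $n$ observations has a label $(l,j)$ with $l\ge k+2$ is at most $n_{k+1}\sum_{l\ge k+2}lp_l\le2^{-k-1}$.

Consider an observation with label $(l,j)$, where $l\le k+1$. Its distance to $S\setminus\{x_j\}$ is at least $e_j-2s_l\ge0.98e_j>3h_n$. Its distance to $x_j$ exceeds $3h_n$ if $l<k$, and is less than $h_n$ if $l=k+1$. So it contributes only when $l=k$, and then only at $x_j$.

Off an event of probability at most $2^{-k-1}$, therefore, $Z_n-g$ is a sum of $n$ independent terms. Each term equals $y\mathbf 1_{\{x_j\}}$ with probability $\Lambda_{k,j}(dy)/n$, for $j\in J_k$, and is $0$ otherwise. By the binomial–Poisson bound of Step 2, this sum is within total variation distance $kL_k/n\le1/k$ of $G_k$. Hence $Z_n\to G$ weakly. ∎

Our last result shows that the alternatives in Theorems 1 and 2 cannot simply be dropped, even for smooth positive kernels.

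**Theorem 3.** *Let $f$ be any density and $S$ any nonempty set.*

*(i) If $P(\bar S)=0$, there are a scale mixture $K$ of centered Gaussian densities, satisfying $(T)$, and sequences $h_n\to0$, $r_n$, $b_n$ such that (7) converges weakly in $\ell^\infty(S)$ to a tight centered Gaussian process with positive variance at every point.*

*(ii) Suppose that $S$ is at positive distance from the support of $P$, and let $K(u)=c_d(1+|u|^2)^{-(d+1)/2}$ be the Cauchy density. For every sequence with $r_n/\sqrt n\to\infty$, and for $h_n=\sqrt n/r_n$, the process $r_nD_{n,h_n}$ has a limit of the same kind.*

**Proof of Theorem 3.** We use the following fact. A pointwise measurable class obtained by composing a fixed bounded monotone function with polynomials of degree at most $2$ is VC-subgraph, and hence $P$-Donsker (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.5.2).

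(i) Let $\phi$ be the standard Gaussian density and $\phi_s(u)=s^{-d}\phi(u/s)$. As $P(\bar S)=0$, there are $\rho_n>0$ with $n\,\mathbb P(\operatorname{dist}(X_1,S)\le\rho_n)\to0$. Put $h_1=1$, and choose $h_n\le h_{n-1}/2$ inductively so that, for all $k<n$,

$$\sup_{|u|\ge\rho_n}\phi_{h_n/h_k}(u)\le4^{-n}\qquad\text{and}\qquad\|\phi_{h_k/h_n}\|_\infty\le4^{-n}.$$

The function $K=\sum_{k\ge1}2^{-k}\phi_{1/h_k}$ is a bounded density, and it satisfies $(T)$ by dominated convergence. Since $K_{h_n}=\sum_k2^{-k}\phi_{h_n/h_k}$, we have

$$|K_{h_n}(u)-2^{-n}\phi(u)|\le4^{-n}\qquad\text{for }|u|\ge\rho_n .$$

Take $r_n=2^n\sqrt n$ and $b_n=2^{-n}\phi*f$. With probability tending to $1$, no observation lies within $\rho_n$ of $S$, and then

$$\sup_{x\in S}\big|Z_n(x)-\nu_n(\phi(x-\cdot))\big|\le2^{-n}\sqrt n .$$

The translates of $\phi$ form a Donsker class, which gives the convergence. The limiting variance $\operatorname{Var}\phi(x-X_1)$ is positive because $|x-X_1|$ has no atoms.

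(ii) Let $\rho>0$ be the distance from $S$ to the support of $P$, and put $\psi(y)=c_d\max(y,\rho^2)^{-(d+1)/2}$. Almost surely, for all $x\in S$,

$$r_nD_{n,h_n}(x)=\nu_n\big(\psi(h_n^2+|x-\cdot|^2)\big).$$

The class $\{\psi(s^2+|x-\cdot|^2):s\ge0,\ x\in\mathbb R^d\}$ is Donsker, and $\psi$ is Lipschitz. By asymptotic equicontinuity we may replace $h_n$ by $0$ on the right, with an error that is $o_{\mathbb P}(1)$ uniformly in $x$. The conclusion follows as in (i). ∎

**Remark 2.** Suppose that $S$ has a nonisolated point. Theorems 2 and 3(i) give an exact criterion: all weak limits of (7), over all kernels satisfying $(T)$, are nonrandom at the nonisolated points of $S$ if and only if $P(\bar S)>0$. Theorem 3(ii) shows that the order $\sqrt n$ in condition (b) of Theorems 1 and 2 cannot be replaced by any sequence growing faster.

## 3 Concluding remarks

The restriction $r_n=o(\sqrt n)$ in earlier work is not needed on any set that the observations can reach. On such a set, the integrals of the stochastic error are negligible compared with its size, for all small bandwidths at once. No rescaling and no selector of a vanishing scalar bandwidth can change this. A rate restriction matters only on sets of probability zero, where the tails of the kernel can turn the estimator into an ordinary empirical process.

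Some cases are not covered. Theorem 1 concerns a scalar bandwidth that does not depend on the location $x$; we make no claim about local bandwidths or general bandwidth matrices. For a data-driven bandwidth we require $P(S)>0$, and if the kernel is discontinuous we identify the limit only almost everywhere. Finally, the converse in Theorem 2 lets the density and the kernel depend on the target process. It does not determine which laws arise at isolated points for a prescribed kernel.
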